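\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{fact}[lemma]{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}[lemma]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\zo}{\{0,1\}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\score}{\mathcal{H}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\bC}{\boldsymbol{C}}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Corr}{Corr}
\DeclareMathOperator{\Var}{Var}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\acc}{\mathrm{acc}}
\newcommand{\adv}{\mathrm{adv}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\tribes}{\mathrm{Tribes}}

\title{How Many Choices Does Decision Tree Learning Need?}
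\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Top-$k$ algorithm of Blanc, Lange, Pabbaraju, Sullivan, Tan, and Tiwari tries the $k$ highest-scoring splits at each node of a decision tree. It is greedy when $k=1$ and exhaustive when $k$ is the dimension $d$. We determine how quickly it approaches the optimal tree when the label is monotone and the features are totally positive, a standard model of positive dependence. With depth budget $h'$, its worst-case loss in accuracy against the best tree of depth $h$ is
\[
\Theta\Big(\min\Big\{1,\ h\big/\sqrt{h'+k/\lambda}\Big\}\Big)\qquad (24\le h\le h'\le 2^{h/4}),
\]
where $\lambda$ bounds the eigenvalues of the features' conditional correlation matrices. With its usual scoring functions and $O(\lambda h^2/\eps^2)$ choices, Top-$k$ finds an $\eps$-optimal tree \emph{of the same depth} from random examples, in time nearly linear in $d$.

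We then show that other algorithms cannot dispense with $\lambda$ either. When it is unbounded, a statistical query algorithm of cost subquadratic in $d$ can need depth $\Omega(h^2)$ to exceed accuracy $\frac12+\eps$, although a tree of depth $h$ has accuracy $1-\eps$. Greedy is therefore optimal among such algorithms. For general algorithms, finding a tree of depth $h$ within $1/\mathrm{poly}(h)$ of the optimum is W[1]-hard.
\end{abstract}

\section{Introduction}

Shallow decision trees are valued because a person can read them. There are two established ways to fit one. Greedy algorithms such as ID3, C4.5, and CART take time linear in the number of features $d$, but can make poor use of their depth budget $h$. Optimal decision tree algorithms make the best use of it, but take time $d^{\Theta(h)}$ in the worst case.

Blanc, Lange, Pabbaraju, Sullivan, Tan, and Tiwari~\cite{topk} connected the two with the Top-$k$ algorithm (Figure~\ref{fig:topk}). Their greediness hierarchy theorems give distributions, including monotone ones, on which raising $k$ lifts the accuracy from $\frac12+\eps$ to $1-\eps$. In their experiments, accuracy often stops improving at a small value of $k$, sometimes close to that of the optimal tree. Separations between levels of the hierarchy do not explain this plateau. The closest positive result~\cite{BLQT} assumes uniformly distributed features, an assumption that~\cite{topk} identify as an obstacle to practical relevance. Even cutting one numerical attribute at two thresholds violates it.

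This leaves the following question:
\begin{quote}
{\sl When features are dependent, how many choices does it take to match the optimal tree, and when can any scalable algorithm do better than greedy?}
\end{quote}
We answer it for monotone labels and positively dependent features. Both parts of the answer are governed by how redundant the features are.

\begin{figure}[ht]
\centering
\fbox{\begin{minipage}{0.93\linewidth}
Top-$k(\score,S,h)$, for a scoring function $\score$, sample $S$, and depth budget $h$:
\begin{enumerate}
\item If $h=0$ or no two labels in $S$ differ, output a most accurate constant.
\item Take as \emph{candidates} the $k$ features $i$ with largest $\score(S,i)$, or all features if $k\ge d$. Break ties by any fixed rule.
\item For each candidate $i$, split $S$ on $x_i$ and recurse on both parts with budget $h-1$.
\item Of the resulting trees, output one that is most accurate on $S$.
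\end{enumerate}
\end{minipage}}
\caption{The algorithm of~\cite{topk}. In this paper $\score$ is information gain or Gini gain.}
\label{fig:topk}
\end{figure}

\subsection{Our contributions}

\subsubsection{The setting: monotone labels and positively dependent features}

Let $\D$ be a distribution over $\zo^d\times\zo$. The accuracy of a tree $T$ is $\acc(T)=\Pr_{\D}[T(\bx)=\by]$, and $\opt_h$ is the largest accuracy of a tree of depth at most $h$. We write $\wedge$ and $\vee$ for coordinatewise minimum and maximum.

\begin{definition}[TP-monotone]
A mass function $\mu$ is \emph{totally positive} if $\mu(x\wedge x')\,\mu(x\vee x')\ge\mu(x)\,\mu(x')$ for all $x,x'$. The distribution $\D$ is \emph{TP-monotone} if the law of $\bx$ is totally positive and $\E[\by\mid\bx=x]$ is nondecreasing on its support.
\end{definition}

Total positivity is also called MTP$_2$ or the FKG lattice condition. We do not assume full support, noiseless labels, or that any tree fits the data well. Negating a feature changes neither its score nor $\opt_h$, so it is enough that the definition hold after some unknown set of features is negated.

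\begin{definition}[Redundancy]
The \emph{redundancy} of $\D$ is the least $\lambda\ge1$ such that, conditioned on any subcube of positive probability,
$\Var\big(\sum_i a_i\bx_i\big)\le\lambda\sum_i a_i^2\Var(\bx_i)$ for all $a\in\mathbb{R}^d$.
\end{definition}

Up to normalization, this is the spectral independence of~\cite{ALO}. The following feature distributions are all totally positive.
\begin{itemize}
\item Product distributions have $\lambda=1$.
\item Independent numerical attributes, each binarized at $m$ thresholds, have $\lambda\le m$ by Cauchy--Schwarz.
\item Ferromagnetic Ising models with arbitrary external fields, whose couplings at each $\pm1$ spin sum to at most $1-\alpha$, have $\lambda\le1/\alpha$ by Dobrushin's comparison theorem~\cite{Dob}.
\end{itemize}
Hiding some features preserves TP-monotonicity (by Fact~\ref{fact:tp}) and does not increase $\lambda$, so latent variables are allowed.

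\subsubsection{Results on the power of Top-$k$}

Our first result says that the greediness hierarchy flattens at a level that does not depend on the dimension.

\begin{theorem}[Top-$k$ matches the optimal tree]\label{thm:main}
Let $\D$ be TP-monotone with redundancy at most $\lambda$, let $h\ge 1$ and $\eps,\delta\in(0,\frac12)$, and let $k\ge32\lambda h^2/\eps^2$. Given $n=2^h(h/\eps)^{O(1)}\log(d/\delta)$ random examples and depth budget $h$, \textnormal{Top-}$k$ outputs a tree of accuracy at least $\opt_h-\eps$ with probability at least $1-\delta$.
\end{theorem}

For the smallest such $k$, the running time is $(\lambda h/\eps)^{O(h)}\cdot d\log(d/\delta)$. We know of no earlier bound better than $d^{\Theta(h)}$ for this task on this class of distributions.

The number of choices is optimal up to a constant factor. In fact we can identify the whole tradeoff between choices and depth. Let Top-$k$ run on $\D$ itself, with exact scores and accuracies, using depth budget $h'$. Let $\gap(k,h',h,\lambda)$ be the supremum of $\opt_h-\acc(\text{output})$ over TP-monotone distributions of redundancy at most $\lambda$, in all dimensions.

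\begin{theorem}[The rate of the greediness hierarchy]\label{thm:rate}
For all positive integers $k$, $\lambda$, and $h\le h'$,
\[
\gap(k,h',h,\lambda)\le\min\left\{h\sqrt{\frac{\lambda}{k}},\ \frac{h}{\sqrt{2h'}}\right\}.
\]
If moreover $h\ge24$ and $h'\le2^{h/4}$, then, with absolute implied constants,
\[
\gap(k,h',h,\lambda)=\Theta\left(\min\left\{1,\ \frac{h}{\sqrt{h'+k/\lambda}}\right\}\right).
\]
\end{theorem}

Thus, in the worst case and up to constants, $\lambda$ choices are worth one level of depth. The two resources have very different costs. Reaching $\opt_h-\eps$ through depth alone allows trees with $2^{\Theta(h^2/\eps^2)}$ leaves, whereas reaching it through choices gives a tree with at most $2^h$ leaves.

\subsubsection{Results on the limits of all scalable algorithms}

Top-$k$ suffers from redundancy because similar features crowd its list of candidates. It is natural to hope that a better score, or a rule that diversifies the list, would remove $\lambda$ from Theorem~\ref{thm:main}. Our next result rules this out in the statistical query (SQ) model~\cite{Kea}. An SQ algorithm with tolerance $\zeta$ submits functions $\phi(x,y)\in[0,1]$ and receives $\E_\D[\phi]$ up to an adversarial error of at most $\zeta$. For fixed $k$, depth, and $\eps$, Top-$k$ needs $O(d)$ such queries, with a tolerance independent of $d$.

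\begin{theorem}[Greedy is optimal among scalable SQ algorithms]\label{thm:sq}
For every $\eps\in(0,\frac12)$ there is a $c>0$ such that the following holds for all $h\ge1/c$ and $d\ge h^4/c$. Suppose that a randomized SQ algorithm makes at most $Q$ queries of tolerance $\zeta$, where $Q/\zeta^2\le c\,d^2/h^4$, and outputs a tree of depth at most $ch^2$. Then there is a TP-monotone distribution on $d$ features with $\opt_h\ge1-\eps$, and a valid oracle for it, on which the output has accuracy at most $\frac12+\eps$ with probability at least $0.9$.
\end{theorem}

By Theorem~\ref{thm:rate}, Top-$1$ reaches $\opt_h-\eps$ at depth $O_\eps(h^2)$ for every $\lambda$. So without a bound on redundancy, no SQ algorithm of cost subquadratic in $d$ improves on greedy's worst-case depth by more than a factor depending on $\eps$.

Our last result allows an arbitrary algorithm and any fixed polynomial in $d$, but requires the output to respect the depth budget.

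\begin{theorem}[Unbounded redundancy is intractable]\label{thm:w1}
Suppose that for some computable $f$, an algorithm running in time $f(h)\cdot d^{O(1)}$ takes random examples from any TP-monotone distribution and outputs, with probability at least $\frac23$, a tree of depth at most $h$ and accuracy at least $\opt_h-1/(500h^8)$. Then every problem in \textnormal{W[1]} has a bounded-error randomized fixed-parameter algorithm.
\end{theorem}

Theorem~\ref{thm:main} gives exactly such an algorithm whenever $\lambda$ is bounded by a computable function of $h$.

\section{Related work}

\paragraph{Guarantees and limitations of greedy algorithms.}
Kearns and Mansour~\cite{KM} analyzed impurity-based algorithms using impurity as a potential. Blanc, Lange, and Tan~\cite{BLTa,BLTb} studied monotone targets. Under product distributions they showed, in effect, that greedy matches the best tree at roughly the square of its depth, and they gave a nearly matching lower bound. Further guarantees under product distributions appear in~\cite{BLMT,SGBH}. The bound $h/\sqrt{2h'}$ in Theorem~\ref{thm:rate} uses their potential argument, together with an inequality that is essentially known (see below). We include it to complete the tradeoff, and do not count it as a main contribution. Our lower bound for Top-$k$ builds on the combinations of Tribes and Majority used in~\cite{BLTb,topk}. Compared with~\cite{topk}, evaluating Tribes adaptively and letting it be unbalanced removes the logarithmic factors.

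\paragraph{The work of~\cite{BLQT}.}
Blanc, Lange, Qiao, and Tan showed that, under the uniform distribution, any tree can be pruned at small cost so that all its splits are influential. Their algorithm searches over the influential splits, and for monotone targets it needs only random examples. This is essentially the uniform case of Theorem~\ref{thm:main}, and we follow their plan of pruning and then counting. Their pruning step replaces a node by one of its subtrees. Its analysis needs the remaining features to have the same law on both sides of the split, which fails under dependence. We compare the \emph{values} of optimal trees instead.

\paragraph{Inequalities for positively dependent features.}
Duminil-Copin, Raoufi, and Tassion~\cite{DRT} extended the OSSS inequality~\cite{OSSS} to monotonic measures, and Hutchcroft~\cite{Hut} gave a two-function version. These results show that if a shallow tree has an advantage, then \emph{some} feature has large covariance with the label. Keeping the depth at $h$ requires more: a feature of large covariance must also be a near-optimal root. Our proof uses a step-by-step monotone coupling, as~\cite{DRT} does, inside a dynamic program. The induction is in the spirit of Lovejoy's monotonicity results for partially observed decision processes~\cite{Lov}.

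\paragraph{Optimal decision trees and their hardness.}
Dynamic programming finds an optimal tree in time $d^{O(h)}$~\cite{MR}. Lookahead methods~\cite{SPLIT} offer another compromise between this and greedy. Superpolynomial lower bounds are known for unrestricted feature distributions~\cite{KST}, even with monotone targets~\cite{Bsh}. Those results do not impose total positivity, which is a strong constraint: by Theorem~\ref{thm:rate}, it makes greedy succeed at a depth independent of $d$. The proof of Theorem~\ref{thm:sq} uses the second-moment method of~\cite{BFJ}. Its hard instance resembles the light bulb problem, for which fast matrix multiplication gives subquadratic algorithms~\cite{Val}. We therefore make no claim about the exponent $2$ outside the SQ model.

\section{The Top-$k$ algorithm on dependent features}\label{sec:prelim}

\subsection{Background and context: subcubes and total positivity}

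A subcube is a set $C=C_1\times\dots\times C_d$ with each $C_i\in\{\{0\},\zo,\{1\}\}$. It is \emph{live} if it has positive probability. We identify a node of a tree with the subcube of inputs that reach it. A subscript $C$ denotes conditioning on $\bx\in C$. We write
\[
p(C)=\E_C[\by],\qquad C^{i,b}=C\cap\{x:x_i=b\}.
\]
Order the factors by $\{0\}<\zo<\{1\}$, and write $C\preceq C'$ if $C_i\le C'_i$ for every $i$. The following facts are standard, and Appendix~\ref{app:prelim} derives them from~\cite{AD,Hol,KR}.

\begin{fact}\label{fact:tp}\leavevmode
\begin{enumerate}
\item If the law of $\bx$ is totally positive, $C\preceq C'$ are live, and $g$ is nondecreasing on the support, then $\E_C[g(\bx)]\le\E_{C'}[g(\bx)]$.
\item Marginals of a totally positive law on a product of finite chains are totally positive.
\item If the joint law of $(\bx,\by)$ is totally positive, then it is TP-monotone.
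\end{enumerate}
\end{fact}

If $\bb$ is distributed as $\bx_i$ given $C$, then a direct calculation gives
\begin{equation}\label{eq:step}
\E\big[p(C^{i,\bb})\big]=p(C)\qquad\text{and}\qquad\E\big|p(C^{i,\bb})-p(C)\big|=2\,|\Cov_C(\bx_i,\by)|.
\end{equation}
For TP-monotone distributions this covariance is nonnegative, by Fact~\ref{fact:tp}(1).

\subsection{Basic properties of Top-$k$}

\paragraph{Scores.}
The exact score of feature $i$ at $C$ is $\score(C,i)=\G(p(C))-\E[\G(p(C^{i,\bb}))]$, where $\G$ is the binary entropy or the Gini index $4p(1-p)$. The next lemma, proved in Appendix~\ref{app:prelim}, is the only place where our upper bounds use redundancy.

\begin{lemma}[Few features score well]\label{lem:scores}
If $\D$ has redundancy at most $\lambda$, then at every live $C$,
\[
\score(C,i)\ge8\Cov_C(\bx_i,\by)^2\quad\text{for all }i,\qquad\text{and}\qquad\sum_{i=1}^d\score(C,i)\le2\lambda.
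\]
\end{lemma}

\paragraph{The search space.}
Call a tree \emph{admissible} if each internal node splits on one of the $k$ candidates for the data reaching that node.

\begin{fact}[\cite{topk}]\label{fact:search}
With depth budget $h$ and $n$ examples, \textnormal{Top-}$k$ runs in time $O((2k)^hnd)$. Its output is admissible, and on the input data it is at least as accurate as every admissible tree of depth at most $h$.
\end{fact}

The second statement is an induction on $h$, and it holds equally when Top-$k$ is run on $\D$.

\section{Tight bounds on the power of choices}\label{sec:bounds}

\paragraph{Intuition for the upper bounds.}
A split can help in two ways. It can move the conditional mean of the label, and it can tell us which features to look at next. A greedy score sees only the first effect. We show that under total positivity the first effect controls the total. The two sides of a split can be coupled so that one stays above the other whatever is queried later. The difference between their conditional means then never changes sign, and it is a martingale. Its expected size therefore cannot grow.

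\subsection{A pruning lemma for dependent features}

In this subsection $\D$ is TP-monotone. For live $C$, let $V_h(C)$ be the best accuracy of a tree of depth at most $h$ under $\D$ conditioned on $C$. Then $V_0(C)=\max\{p(C),1-p(C)\}$, and for $h\ge1$,
\[
V_h(C)=\max_{i\in[d]}V_h(C,i),\qquad\text{where}\quad V_h(C,i)=\E\big[V_{h-1}(C^{i,\bb})\big]
\]
and $\bb$ is distributed as $\bx_i$ given $C$. The maximum includes features already fixed in $C$.

\begin{lemma}[Optimal accuracy is Lipschitz along chains]\label{lem:lip}
If $C\preceq C'$ are live, then $|V_h(C)-V_h(C')|\le p(C')-p(C)$ for every $h\ge0$.
\end{lemma}

\begin{proof}
We induct on $h$. Fact~\ref{fact:tp}(1) gives $p(C)\le p(C')$, and $p\mapsto\max\{p,1-p\}$ is $1$-Lipschitz. This proves the case $h=0$.

Let $h\ge1$ and fix $i$. By Fact~\ref{fact:tp}(1), $\E_C[\bx_i]\le\E_{C'}[\bx_i]$. Hence there are random bits $\bb\le\bb'$ distributed as $\bx_i$ given $C$ and given $C'$, respectively. Almost surely, the subcubes $C^{i,\bb}$ and $(C')^{i,\bb'}$ are live and satisfy $C^{i,\bb}\preceq(C')^{i,\bb'}$. By induction and~\eqref{eq:step},
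\[
|V_h(C,i)-V_h(C',i)|\le\E\big[p((C')^{i,\bb'})-p(C^{i,\bb})\big]=p(C')-p(C).
\]
This holds for every $i$, so it holds for the maxima over $i$.
\end{proof}

\begin{lemma}[The value of a split]\label{lem:split}
For every live $C$, feature $i$, and $h\ge1$,
\[
V_h(C,i)\le V_{h-1}(C)+2\Cov_C(\bx_i,\by).
\]
\end{lemma}

\begin{proof}
Each live $C^{i,b}$ is comparable to $C$ under $\preceq$. By Lemma~\ref{lem:lip}, $V_{h-1}(C^{i,b})\le V_{h-1}(C)+|p(C^{i,b})-p(C)|$. Average over $b$ and apply~\eqref{eq:step}.
\end{proof}

\begin{lemma}[Pruning]\label{lem:prune}
Let $\tau>0$ and $h\ge0$, and let $C$ be live. There is a tree of depth at most $h$, rooted at $C$, whose accuracy given $C$ is at least $V_h(C)-2\tau h$, and in which every internal node $C'$ splits on a feature $i$ with $\Cov_{C'}(\bx_i,\by)>\tau$.
\end{lemma}

\begin{proof}
We induct on $h$. For $h=0$, take the best constant. Otherwise choose $i$ with $V_h(C)=V_h(C,i)$.

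If $\Cov_C(\bx_i,\by)>\tau$, then both children are live. Split on $i$ and attach the trees given by induction. The accuracy is at least $V_h(C,i)-2\tau(h-1)$.

If $\Cov_C(\bx_i,\by)\le\tau$, then Lemma~\ref{lem:split} gives $V_{h-1}(C)\ge V_h(C)-2\tau$. Use the tree given by induction for $C$ and depth $h-1$.
\end{proof}

\begin{remark}[Total positivity is necessary for Lemma~\ref{lem:split}]
Suppose the law of $\bx$ has full support and is not totally positive. Then some subcube $C$ has exactly two free features, say $x_1$ and $x_2$, and they are negatively correlated in $C$~\cite{KR}. Put $a=-\Cov_C(\bx_1,\bx_2)/\Var_C(\bx_1)\in(0,1)$, and take the monotone label with $\E[\by\mid x]=\frac12+\frac14(ax_1+x_2-1-\frac a2)$. Then $\Cov_C(\bx_1,\by)=0$. The unique best classifier on $C$ is $x_1\wedge x_2$, so $V_2(C,1)>V_1(C)$.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:main}}

Let $\tau=\eps/(8h)$. Call a subcube \emph{populated} if it fixes at most $h$ features and contains at least $\eps2^{-h}n/8$ sample points. Appendix~\ref{app:bounds} proves the following routine estimate.

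\begin{lemma}[Estimation]\label{lem:est}
For $n=2^h(h/\eps)^{O(1)}\log(d/\delta)$, the following hold together with probability at least $1-\delta$.
\begin{enumerate}
\item Every subcube that fixes at most $h$ features and has probability at least $\eps2^{-h}/4$ is populated.
\item At every populated subcube, each empirical score is within $2\tau^2$ of the exact score.
\item Every tree of depth at most $h$ has empirical accuracy within $\eps/4$ of its accuracy.
\end{enumerate}
\end{lemma}

Apply Lemma~\ref{lem:prune} at the root to get a tree of accuracy at least $\opt_h-\eps/4$. Replace each topmost internal node of probability less than $\eps2^{-h}/4$ by a leaf. There are fewer than $2^h$ such nodes, so the resulting tree $T^\circ$ has accuracy at least $\opt_h-\eps/2$.

Assume the conclusions of Lemma~\ref{lem:est}. Let $C$ be an internal node of $T^\circ$, splitting on feature $i$. Then $C$ is populated. By Lemma~\ref{lem:scores}, the exact score of $i$ exceeds $8\tau^2$, so its empirical score exceeds $6\tau^2$. Any feature with empirical score above $6\tau^2$ has exact score above $4\tau^2$. By Lemma~\ref{lem:scores} again, the number of such features is at most
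\[
\frac{2\lambda}{4\tau^2}=\frac{32\lambda h^2}{\eps^2}\le k.
\]
So $i$ is a candidate at $C$, and $T^\circ$ is admissible. By Fact~\ref{fact:search}, the output of Top-$k$ has empirical accuracy at least that of $T^\circ$. Its accuracy is therefore at least $\acc(T^\circ)-\eps/2\ge\opt_h-\eps$. \qed

\begin{remark}[Choosing $k$ from the data]
The authors of~\cite{topk} ask for a principled way to select $k$. The proof supplies one for TP-monotone data. Take as candidates the features with empirical score above $6\tau^2$, and stop at any node that is not populated or has no candidate. The tree $T^\circ$ is still admissible, so the same guarantee holds. This rule does not need to know $\lambda$, and on the event of Lemma~\ref{lem:est} it uses at most $32\lambda h^2/\eps^2$ candidates per node.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:rate}}

\paragraph{The upper bound in terms of choices.}
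Let $\tau=\frac12\sqrt{\lambda/k}$. By Lemma~\ref{lem:scores}, a feature with covariance above $\tau$ has score above $2\lambda/k$, and fewer than $k$ features have such a score. The tree of Lemma~\ref{lem:prune} is therefore admissible. By Fact~\ref{fact:search}, the loss is at most $2\tau h=h\sqrt{\lambda/k}$.

\paragraph{The upper bound in terms of depth.}
Let $M(C)=\max_i\Cov_C(\bx_i,\by)$. Applying Lemma~\ref{lem:split} $h$ times gives $V_h(C)\le V_0(C)+2hM(C)$. Consider the admissible tree that always splits on a highest-scoring candidate, and let $\bC_j$ be the node at depth $j$ reached by $\bx$. By Lemma~\ref{lem:scores},
\[
8\sum_{j<h'}\E\big[M(\bC_j)^2\big]\le\sum_{j<h'}\E\big[\G(p(\bC_j))-\G(p(\bC_{j+1}))\big]\le1.
\]
Hence some $j<h'$ has $\E[M(\bC_j)]\le1/\sqrt{8h'}$. Truncate the tree at this depth and label its leaves optimally. The result is admissible and has accuracy
\[
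\E[V_0(\bC_j)]\ge\E[V_h(\bC_j)]-\frac{2h}{\sqrt{8h'}}\ge\opt_h-\frac{h}{\sqrt{2h'}}.
\]
The two bounds together give $\gap\le\sqrt2\,h/\sqrt{h'+k/\lambda}$.

\paragraph{Description of the hard distribution.}
Let $24\le h\le h'\le2^{h/4}$, and set
\[
m=16\big(h'+\lceil k/\lambda\rceil\big),\quad
\beta=\tfrac14\min\Big\{1,\tfrac{h'}{\sqrt m}\Big\},\quad
w=\big\lceil\log_2(100\beta\sqrt m)\big\rceil,\quad
t=\min\Big\{\big\lfloor\tfrac h{16}\big\rfloor,2^{w-2}\Big\}.
\]
Draw independent uniform bits of two kinds: $m$ \emph{decoy bits} $z_1,\dots,z_m$, and $t$ \emph{blocks} of $w$ bits each, together denoted $u$. The features are the block bits and $\lambda$ identical copies of each decoy bit. Let $\tribes(u)=1$ if some block is all ones, and $0$ otherwise. Let $g(z)$ be $\frac1{4\sqrt m}\sum_j(2z_j-1)$, clipped to $[-1,1]$. The label has conditional mean
\[
\tfrac12+\tfrac18\,g(z)+\beta\,\big(2\,\tribes(u)-1\big)\in[\tfrac18,\tfrac78].
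\]
The features are uniform on a sublattice of the cube, so the distribution is TP-monotone. The underlying bits remain independent in every live subcube, so the redundancy is at most $\lambda$.

Define the \emph{advantage} of a tree as $\adv(T)=\E[(2\by-1)T(\bx)]$. This is its accuracy minus that of the constant $0$. The next two lemmas are proved in Appendix~\ref{app:bounds}.

\begin{lemma}[A shallow tree succeeds]\label{lem:succeed}
Some tree of depth at most $h$ has advantage at least $\beta t2^{-w}$.
\end{lemma}

\begin{lemma}[Top-$k$ fails]\label{lem:fail}
Every admissible tree of depth at most $h'$ has advantage at most $\frac14\beta t2^{-w}$.
\end{lemma}

Since $2^w\ge25\min\{\sqrt m,h'\}$ and $h'\ge h$, we have $t\ge\min\{h/32,\sqrt m\}$. Also $\beta2^{-w}>1/(200\sqrt m)$. Therefore
\[
\gap\ge\tfrac34\beta t2^{-w}\ge\frac3{800}\min\Big\{\frac{h}{32\sqrt m},\,1\Big\}.
\]
As $m\le32(h'+k/\lambda)$, this completes the proof. \qed

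\section{Lower bounds beyond Top-$k$}\label{sec:hard}

\paragraph{Intuition for the lower bounds.}
By Lemma~\ref{lem:split}, a useful feature must be correlated with the label. It can therefore only be hidden among many useless features that are equally correlated with the label. For Theorem~\ref{thm:sq} we do exactly this, so that the useful features can be recognized only in pairs.

For Theorem~\ref{thm:w1}, even knowing all pairwise correlations must not help. We let the features be the edges of a graph and correlate edges that share a vertex. The obvious way to do so makes each edge depend on two independent latent bits, one per endpoint. Observing the edge can then correlate those bits negatively, which destroys total positivity. We avoid this with an ordered sequence of latent \emph{phases}, in each of which an edge depends on just one latent bit.

\subsection{Proof of Theorem~\ref{thm:sq}}

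Set $t=\lfloor\eps h/8\rfloor$, $\gamma=\ln(1/\eps)/t$, and $w=\lceil\log_2(2t/\eps)\rceil$. If $c\le 1$ is small enough in terms of $\eps$, then $h\ge1/c$ ensures
\[
t\ge1,\qquad\gamma\le\tfrac12,\qquad w\le h/2,\qquad tw\le h^2,\qquad ch^2\le\eps^2/\gamma^2.
\]

\paragraph{Description of the distributions.}
In all of them $\by$ is a uniform bit, and $\bx$ is uniform given $\by=0$. In the reference distribution $\D_0$, given $\by=1$ the features are independent with mean $(1+\gamma)/2$. Call this product law $\nu$.

Let $B$ be a collection of $t$ disjoint blocks of $w$ features each. We also write $B$ for their union. In $\D_B$, given $\by=1$, each block is independently set to all ones with probability $\gamma$ and is uniform otherwise. The features outside $B$ are drawn independently as in $\nu$. Every feature still has mean $(1+\gamma)/2$ given $\by=1$. Appendix~\ref{app:hard} proves the following.

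\begin{lemma}[A shallow tree succeeds]\label{lem:planted}
Each $\D_B$ is TP-monotone and has $\opt_h\ge1-\eps$.
\end{lemma}

\begin{lemma}[A query fails]\label{lem:query}
Let $K=\exp(8\ln^2(1/\eps)/\eps)$. For every query $\phi$ and uniformly random $B$,
\[
\E_B\Big[\big(\E_{\D_B}[\phi]-\E_{\D_0}[\phi]\big)^2\Big]\le Kh^4/d^2.
\]
\end{lemma}

The oracle for $\D_B$ returns $\E_{\D_0}[\phi]$ whenever this is a valid answer, and the true value otherwise. Fix the coins of the algorithm, and let $T$ be its output when every query is answered by $\E_{\D_0}[\phi]$. The queries of this run and the tree $T$ do not depend on $B$. By Lemma~\ref{lem:query}, Markov's inequality, and a union bound, the algorithm also outputs $T$ on $\D_B$, except with probability $QKh^4/(\zeta^2d^2)\le cK$ over $B$.

Under $\D_0$, the tree $T$ reads at most $ch^2$ distinct bits, which are i.i.d.\ given the label. Each has KL divergence at most $\gamma^2$ between the cases $\by=1$ and $\by=0$. By Pinsker's inequality, the two laws of $T(\bx)$ are within total variation distance $\gamma\sqrt{ch^2/2}\le\eps$. So $T$ has accuracy at most $\frac12+\frac\eps2$ under $\D_0$.

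Couple $\D_0$ and $\D_B$ to agree on the label and on all features outside $B$. The two outputs of $T$ can differ only if its path on the $\D_0$ example queries a feature in $B$. Averaged over $B$, this has probability at most $ch^2\cdot tw/d\le h^4/d\le c$. By Markov's inequality, $T$ has accuracy at most $\frac12+\eps$ under $\D_B$, except with probability $2c/\eps$ over $B$.

Choose $c$ so that $cK+2c/\eps\le0.1$. Averaging over the coins gives a single $B$ for which the conclusion holds with probability at least $0.9$. \qed

\subsection{Proof of Theorem~\ref{thm:w1}}

We reduce from Multicolored Clique. The input is a simple graph whose vertices are properly colored with $t\ge3$ colors, and the question is whether it has a clique on $t$ vertices. This is W[1]-hard with parameter $t$~\cite{FHRV}. Let $E$ be the edge set and $h=\binom t2$. We may assume $|E|\ge h$. The \emph{type} of an edge is the pair of colors of its endpoints. Set
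\[
\alpha=\frac1{4h^3},\qquad\rho=\frac{1+\alpha}{1-\alpha},\qquad\kappa=\frac1{h^2},\qquad A^*=t\binom{t-1}2,\qquad\theta=1+\kappa\alpha^2\big(A^*-\tfrac12\big).
\]
Here $A^*$ is the number of pairs of adjacent edges in a $t$-clique. So $1\le A^*\le\binom h2$ and $\theta\in[1,2]$.

\paragraph{Description of the distribution.}
There is one feature for each edge. Each phase $\sigma\in\{0,\dots,t+1\}$ has a partition of $E$ and a weight $c_\sigma$.
\begin{itemize}
\item In phase $0$, edges are grouped by type, and $c_0=\theta$.
\item In phase $\sigma\in\{1,\dots,t\}$, edges that share a vertex of color $\sigma$ are grouped together, the other edges are singletons, and $c_\sigma=\kappa$.
\item In phase $t+1$, all edges are singletons, and $c_{t+1}=1-t\kappa$.
\end{itemize}
Let $m_\sigma=\rho^{\sigma-t-2}/(1-\alpha)$ and $W=\sum_\sigma c_\sigma m_\sigma^{-h}$. An example is drawn as follows.
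\begin{enumerate}
\item Draw a phase $\sigma$ with probability $c_\sigma m_\sigma^{-h}/W$. The label is $0$ if $\sigma=0$, and $1$ otherwise.
\item Draw an independent fair bit for each class of the partition of phase $\sigma$. The \emph{level} $\ell_e\in\{\sigma,\sigma+1\}$ of an edge $e$ is $\sigma$ plus the bit of its class.
\item Independently for each $e$, set $x_e=1$ with probability $\rho^{\ell_e-t-2}$.
\end{enumerate}
This distribution can be sampled in expected polynomial time. For $S\subseteq E$, let $T_S$ be the tree that outputs $1$ exactly when $x_e=1$ for all $e\in S$. Appendix~\ref{app:hard} proves the following.

\begin{lemma}[The distribution is valid]\label{lem:phases}
This distribution is TP-monotone.
\end{lemma}

\begin{lemma}[Only cliques succeed]\label{lem:clique}
Let $|S|=h$. If $S$ is the edge set of a $t$-clique, then $\adv(T_S)\ge1/(250h^8)$. Otherwise $\adv(T_S)<0$.
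\end{lemma}

Suppose the graph has no $t$-clique, and let $C$ be a live leaf of any tree of depth at most $h$. Extend the set of features fixed by $C$ to a set $S$ of size $h$, and let $C_S$ be the subcube on which they all equal $1$. Then $C_S$ is live and $C\preceq C_S$. Fact~\ref{fact:tp}(1) and Lemma~\ref{lem:clique} give $p(C)\le p(C_S)<\frac12$. So every tree of depth at most $h$, however adaptive, has advantage at most $0$.

If the graph has a $t$-clique, then with probability at least $\frac23$ the assumed algorithm returns a tree of advantage at least $1/(500h^8)$. We can tell the two cases apart by estimating the advantage of its output on $\mathrm{poly}(h)$ fresh examples. Repeating a constant number of times gives a bounded-error fixed-parameter algorithm for Multicolored Clique. \qed

\section{Conclusion}

On TP-monotone data, the full value of a split is at most twice its covariance with the label. As a result, Top-$k$ matches the optimal tree with a number of choices that depends on the redundancy of the features and not on the dimension. When redundancy is unbounded, no scalable SQ algorithm improves on the depth of greedy, and matching the optimum at the same depth is W[1]-hard.

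Three questions remain. First, Theorem~\ref{thm:w1} needs error $1/\mathrm{poly}(h)$. Does hardness persist at constant error? Second, our lower bounds leave room for an algorithm that runs in time $f(h,\eps)\cdot d^{O(1)}$ and reaches $\opt_h-\eps$ at depth $o(h^2)$ for every $\lambda$. Does one exist? Third, they apply only to single trees, and a vote over stumps handles the distributions of Theorem~\ref{thm:sq}. Can an ensemble reach $\opt_h-\eps$ on all TP-monotone data in time $(h/\eps)^{O(h)}d^{O(1)}$?

\appendix

\section{Proofs deferred from Section~\ref{sec:prelim}}\label{app:prelim}

We use the four functions theorem~\cite{AD}. It states that if nonnegative functions on a finite distributive lattice satisfy $f_1(x)f_2(x')\le f_3(x\wedge x')f_4(x\vee x')$ for all $x,x'$, then $(\sum f_1)(\sum f_2)\le(\sum f_3)(\sum f_4)$.

\begin{proof}[Proof of Fact~\ref{fact:tp}]
Part 1 is Holley's inequality~\cite{Hol}. Let $\mu$ be the law of $\bx$. Its support is a sublattice, and we may assume $g\ge0$ on it. If $x\in C$ and $x'\in C'$, then $x\wedge x'\in C$ and $x\vee x'\in C'$. So the four functions theorem applies on the support with
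\[
f_1=g\mu\mathbf 1_C,\qquad f_2=\mu\mathbf 1_{C'},\qquad f_3=\mu\mathbf 1_C,\qquad f_4=g\mu\mathbf 1_{C'}.
\]
Divide its conclusion by $\mu(C)\mu(C')$.

Part 2 is in~\cite{KR}. It follows by applying the four functions theorem to $\mu(x,\cdot)$, $\mu(x',\cdot)$, $\mu(x\wedge x',\cdot)$, and $\mu(x\vee x',\cdot)$.

For part 3, the law of $\bx$ is totally positive by part 2. If $x\le x'$, then total positivity at $(x,1)$ and $(x',0)$ gives $\D(x,0)\D(x',1)\ge\D(x,1)\D(x',0)$. For $x,x'$ in the support, this says $\E[\by\mid x]\le\E[\by\mid x']$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:scores}]
Let $\boldsymbol\Delta=p(C^{i,\bb})-p(C)$. Let $r_i=\Corr_C(\bx_i,\by)$, taken to be $0$ if either variable is constant. By~\eqref{eq:step} and Jensen's inequality, $\E[\boldsymbol\Delta^2]\ge4\Cov_C(\bx_i,\by)^2$.

The Gini gain equals $4\E[\boldsymbol\Delta^2]=4\Var_C(\by)r_i^2\le r_i^2$. The information gain is the mutual information of $\bx_i$ and $\by$, in bits. It is at least $2\E[\boldsymbol\Delta^2]$ by Pinsker's inequality. It is at most $r_i^2/\ln2$, because KL divergence in nats is at most $\chi^2$ divergence, and the $\chi^2$ divergence of two bits from independence is their squared correlation. In both cases,
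\[
8\Cov_C(\bx_i,\by)^2\le\score(C,i)\le2r_i^2.
\]
It remains to show that $\sum_ir_i^2\le\lambda$. We may assume $\by$ is not constant in $C$, and we omit the constant features. Let tildes denote standardization to mean $0$ and variance $1$ in $C$. By Cauchy--Schwarz and the definition of redundancy,
\[
\sum_ir_i^2=\Cov_C\Big(\sum_ir_i\tilde\bx_i,\ \tilde\by\Big)\le\Big(\lambda\sum_ir_i^2\Big)^{1/2}.\qedhere
\]
\end{proof}

\section{Proofs deferred from Section~\ref{sec:bounds}}\label{app:bounds}

\begin{proof}[Proof of Lemma~\ref{lem:est}]
At most $(2d+1)^h$ subcubes fix at most $h$ features. Part 1 follows from a Chernoff bound and a union bound over them.

For part 2, a score is a function of the $2\times2$ table $P$ of probabilities of $(\bx_i,\by)$ in $C$. Information gain is a signed sum of eight terms $s\log_2s$, where $s$ is an entry or a marginal of $P$. Gini gain is $4p(C)(1-p(C))-4\sum_bP_{b0}P_{b1}/(P_{b0}+P_{b1})$ with $0/0=0$, which is Lipschitz in $P$. In either case, changing the entries by at most $\xi$ changes the score by $O(\sqrt\xi)$. It therefore suffices to estimate the entries to within a suitable $\xi=\Theta(\tau^4)$. Conditioned on which sample points fall in $C$, those points are i.i.d.\ from $\D$ given $C$. By Hoeffding's inequality, part 2 fails with probability at most $8d(2d+1)^h\exp(-\xi^2\eps2^{-h}n/4)$.

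Part 3 follows from Hoeffding's inequality and a union bound over at most $(d+2)^{2^{h+1}}$ trees. The stated sample size makes each of the three failure probabilities at most $\delta/3$.
\end{proof}

The \emph{scanning tree} for a list of blocks reads them in order, leaving each block at its first zero. It outputs $1$ if it completes an all-ones block within $h$ queries, and outputs $0$ otherwise. Scanning one uniformly random block takes at most $2$ queries in expectation.

\begin{proof}[Proof of Lemma~\ref{lem:succeed}]
Let $T$ be the scanning tree. Since $2^w<50h'$, we have $w\le h/4+6\le h/2$.

Fix $j\le t$. The probability that one of the first $j-1$ blocks is all ones is at most $t2^{-w}\le\frac14$. Scanning them takes at most $2t\le h/8$ queries in expectation, so it takes more than $h/2$ queries with probability at most $\frac14$. Independently, block $j$ is all ones with probability $2^{-w}$. So $T$ outputs $1$ at block $j$ with probability at least $2^{-w}/2$. Summing over $j$ gives $\Pr[T(\bx)=1]\ge t2^{-w}/2$.

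The function $g$ has mean zero and is independent of $T$, and $\tribes=1$ whenever $T=1$. Hence $\adv(T)=2\beta\Pr[T(\bx)=1]\ge\beta t2^{-w}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:fail}]
Let $T$ be admissible, of depth at most $h'$. For a live node $C$, let $a(C)$ be the sum of $2z_j-1$ over the decoy bits fixed in $C$. Call $C$ \emph{calm} if it fixes no block bit, and $|a|\le\sqrt m$ at $C$ and at all its ancestors.

\emph{A calm internal node splits on a free decoy bit.} Let $z_j$ be free in a calm node $C$, and let $\boldsymbol R$ be the sum of the signs of the other free decoy bits. By Chebyshev's inequality, $|\boldsymbol R|\le2\sqrt m$ with probability at least $\frac34$. In that case $|a(C)+\boldsymbol R\pm1|\le4\sqrt m$, so no clipping occurs, and raising $z_j$ raises $g$ by $1/(2\sqrt m)$. In all other cases $g$ does not decrease. Hence
\[
\Cov_C(\boldsymbol z_j,\by)\ge\frac14\cdot\frac18\cdot\frac34\cdot\frac1{2\sqrt m}>\frac1{100\sqrt m}.
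\]
A block bit affects $\tribes$ only when the rest of its block is all ones. Its covariance with the label is therefore at most $\frac14\cdot2\beta\cdot2^{1-w}=\beta2^{-w}\le1/(100\sqrt m)$.

An unbiased feature with covariance $s\ge0$ has score $\G(p)-\frac12\G(p+2s)-\frac12\G(p-2s)$, where $p=p(C)$. This is strictly increasing in $s$, because $\G$ is strictly concave. Constant features have score zero. So the copies of free decoy bits outrank all other features. There are at least $(m-h')\lambda\ge k$ of them, so every candidate is one of them.

\emph{Most inputs stay calm.} Let $\mathcal E$ be the event that $\bx$ reaches a node that is not calm. Up to the first such node, the path queries only free decoy bits. So $\mathcal E$ is independent of the blocks. Along this part of the path, $a$ is a stopped $\pm1$ random walk with at most $h'$ steps. Its final value has second moment at most $h'$, which gives $\Pr[\mathcal E]\le h'/m\le\frac1{16}$.

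\emph{The advantage is small.} Let $C$ be any live leaf. The function $g$ is an odd, $\frac1{4\sqrt m}$-Lipschitz function of the sum of the signs, and the sum of the free signs is symmetric. So $|\E_C[g]|\le\min\{1,h'/(4\sqrt m)\}\le4\beta$, and
\[
2p(C)-1=\tfrac14\E_C[g]+2\beta\big(2\E_C[\tribes]-1\big)\le\beta\big(4\E_C[\tribes]-1\big).
\]
At a calm leaf, $\E_C[\tribes]\le t2^{-w}\le\frac14$, so the leaf contributes at most $0$ to $\adv(T)$. The other leaves together contribute at most
\[
4\beta\,\E[\tribes\cdot\mathbf 1_{\mathcal E}]=4\beta\,\E[\tribes]\Pr[\mathcal E]\le\tfrac14\beta t2^{-w}.\qedhere
\]
\end{proof}

\section{Proofs deferred from Section~\ref{sec:hard}}\label{app:hard}

\begin{proof}[Proof of Lemma~\ref{lem:planted}]
Let $\nu_B$ be the law of $\bx$ given $\by=1$. On one block, its mass function is constant except for a larger value at the all-ones point. This function is nondecreasing and totally positive, as is the mass function of each feature outside $B$. So their product $\nu_B$ has both properties.

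It follows that the joint law of $(\bx,\by)$ is totally positive. For two points with equal labels, this is total positivity of $\nu_B$ or of the uniform law. For $(x,0)$ and $(x',1)$, it reduces to $\nu_B(x\vee x')\ge\nu_B(x')$. By Fact~\ref{fact:tp}(3), $\D_B$ is TP-monotone.

Now consider the scanning tree for $B$. Given $\by=0$, it errs with probability at most $t2^{-w}\le\eps/2$. Given $\by=1$, no block is all ones with probability at most $(1-\gamma)^t\le\eps$. The expected number of queries spent on blocks that are not all ones is at most $2t$. So this number exceeds $h-w\ge h/2$ with probability at most $4t/h\le\eps/2$. If neither event occurs, the tree outputs $1$. The total error is at most $\frac12\cdot\frac\eps2+\frac12\cdot\frac{3\eps}2=\eps$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:query}]
Let $L_B=\nu_B/\nu$. Its second moment under $\nu$ is a product over the blocks. The factor for one block is
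\begin{align*}
(1-\gamma)^2(1-\gamma^2)^{-w}+\frac{2\gamma(1-\gamma)2^{-w}+\gamma^2}{((1+\gamma)/2)^w}
&\le(1-\gamma^2)^{-w}\big((1-\gamma)^2+2\gamma(1-\gamma)+\gamma^22^w\big)\\
&\le e^{2w\gamma^2}(1+\gamma^22^w)\le\exp(2\gamma^22^w).
\end{align*}
Since $2^w\le4t/\eps$ and $t\gamma=\ln(1/\eps)$, we get $\E_\nu[L_B^2]\le K$.

Expand $L_B$ and $\psi=\phi(\cdot,1)$ in the orthonormal Fourier basis of the product measure $\nu$. The function $L_B$ depends only on the features in $B$. Its constant coefficient is $1$. Its coefficients of degree one vanish, because $\nu_B$ and $\nu$ have the same one-feature marginals. Therefore
\[
\E_{\D_B}[\phi]-\E_{\D_0}[\phi]=\frac12\sum_{A\subseteq B,\ |A|\ge2}\widehat{L_B}(A)\,\widehat\psi(A).
\]
By Cauchy--Schwarz, the square of this quantity is at most $K\sum_{A\subseteq B,\,|A|\ge2}\widehat\psi(A)^2$. A fixed set of at least two features lies in $B$ with probability at most $(tw/d)^2\le h^4/d^2$. Finally, $\sum_A\widehat\psi(A)^2\le1$ by Parseval's identity.
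\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:phases}]
Let $P$ be the law of the latent vector $\omega=(y,\sigma,(\ell_e)_{e\in E})$, which lies in a product of chains. Take $\omega,\omega'$ in its support. If their phases satisfy $\sigma<\sigma'$, then $y\le y'$ and $\ell_e\le\sigma+1\le\ell'_e$ for all $e$, so $\omega\le\omega'$. If their phases are equal, then $\omega\wedge\omega'$ and $\omega\vee\omega'$ also belong to that phase, on which $P$ is constant. In either case,
\[
P(\omega\wedge\omega')P(\omega\vee\omega')=P(\omega)P(\omega').
\]
Write $q_\ell=\rho^{\ell-t-2}\in(0,1]$, and let $R(\ell,1)=q_\ell$ and $R(\ell,0)=1-q_\ell$. The function $R$ is totally positive, since $(1-q_\ell)q_{\ell'}\ge q_\ell(1-q_{\ell'})$ for $\ell\le\ell'$. So the joint mass function $P(\omega)\prod_eR(\ell_e,x_e)$ is a product of totally positive functions, and is itself totally positive. Parts 2 and 3 of Fact~\ref{fact:tp} finish the proof.
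\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:clique}]
Let $N_\sigma$ be the number of pairs of edges of $S$ that lie in the same class in phase $\sigma$. In that phase, the success probability of edge $e$ is $m_\sigma(1+\alpha\boldsymbol s_e)$, where $\boldsymbol s_e$ is a uniform sign shared by the class of $e$. Hence
\[
\Pr[T_S(\bx)=1\mid\sigma]=m_\sigma^h\,\E\prod_{e\in S}(1+\alpha\boldsymbol s_e)=m_\sigma^h\big(1+\alpha^2N_\sigma+r_\sigma\big).
\]
Terms of odd degree in the expansion have mean zero, so $0\le r_\sigma\le\sum_{j\ge4}(\alpha h)^j/j!\le(\alpha h)^4$.

Let $A=N_1+\dots+N_t$. This is the number of pairs of adjacent edges in $S$, so $A\le\binom h2$. We have $N_{t+1}=0$ and $\sum_{\sigma\ge1}c_\sigma=1$. Therefore
\begin{align*}
W\cdot\adv(T_S)&=\sum_{\sigma\ge1}c_\sigma(1+\alpha^2N_\sigma+r_\sigma)-\theta(1+\alpha^2N_0+r_0)\\
&=\kappa\alpha^2\big(A-A^*+\tfrac12\big)-\theta\alpha^2N_0+r,\qquad\text{where }|r|\le2(\alpha h)^4=\kappa\alpha^2/8.
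\end{align*}

If $N_0\ge1$, this is at most $\alpha^2(\frac12-1+\frac\kappa8)<0$. In this case two edges of $S$ have the same type, so $S$ is not a clique.

If $N_0=0$, then $S$ has exactly one edge of each type. For each color $\sigma$, exactly $t-1$ of its edges have an endpoint of that color. So $N_\sigma\le\binom{t-1}2$, with equality exactly when those endpoints coincide. Thus $A=A^*$ if $S$ is the edge set of a $t$-clique, and $A\le A^*-1$ otherwise. In the first case $W\cdot\adv(T_S)\ge\frac38\kappa\alpha^2$, and in the second $W\cdot\adv(T_S)\le-\frac38\kappa\alpha^2$.

It remains to bound $W$. Since $\ln\rho\le3\alpha$, $t+2\le2h$, and $h\ge3$, we have $m_\sigma^{-h}\le\rho^{h(t+2)}\le e^{6\alpha h^2}\le e^{1/2}$. So $W\le(1+\theta)e^{1/2}<5$. A clique therefore has advantage at least $\frac3{40}\kappa\alpha^2=3/(640h^8)\ge1/(250h^8)$.
\end{proof}

\end{document}
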